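# EFFICIENT CONDITIONAL CURVE ESTIMATION: A SHORT PROOF BY TILTING A POISSON SAMPLE

Claude

*Autonomous unpublished manuscript*

## Introduction

Suppose that the conditional law of $Y$ given $X=x$ belongs to a parametric family, and that its parameter is to be estimated from the responses whose covariates fall into a small window around $x$. Falk and Marohn [5, Theorem 2.3.5] showed that a *one-step estimator* is asymptotically efficient for this problem. Along *regular paths* it has a normal limit, and this normal law is a convolution factor of the limit of every regular competitor. They assume Hellinger differentiability with nonsingular information, a second order expansion of the joint density at $x$, and a window with negligible bias and growing expected sample size. The estimator also requires a root-$n$ consistent starting value and a stability condition on the one-step correction. We give a short, self-contained proof under the same assumptions.

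The proof in [5] passes through several theorems. Two Hellinger bounds, going back to Falk and Reiss [7,8], replace the data by an ideal Poisson process (see also Falk et al. [4]). Local asymptotic normality (LAN) of that process is taken from [6]. The general theory of LAN experiments, including the convolution theorem of Hájek [9], then gives the result. Conditioning on the number of observations in the window and quoting results for iid samples would rely on the same general theory.

Our simplification lies in the choice of the approximating Poisson process. We multiply a fixed intensity by the exponential of a truncated score. The approximation is no harder for this *tilted* intensity, but the approximating laws now form an exact exponential family with an explicit Laplace transform. This yields a single formula for expectations, from which both halves of the theorem can be read off. No stochastic expansion of a log-likelihood ratio is needed, and neither is a central limit theorem, contiguity, Le Cam's third lemma or a limit experiment. The convolution statement is proved directly. Beyond elementary integration and probability, we use only Lévy's continuity theorem and the theorems of Vitali and of identity for entire functions.

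Two of the ideas are classical. Approximation by an exponential family in a truncated statistic is due to Le Cam [11] (cf. Roussas [13]), who deduces it from LAN. Here we truncate each Poisson point separately and obtain the approximation directly from the intensities. The analytic continuation in the last step is Bickel's argument, published in [13] (cf. Droste and Wefelmeyer [2]). For a survey of proofs of the convolution theorem, see Janssen and Ostrovski [10].

## 1. Foundations: Poisson samples and their tilts

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2$-norm. A prime denotes transposition, without complex conjugation.

A sample of random size is a point of $\Omega:=\bigcup_{j\ge0}(\mathbb R^m)^j$. Let $\nu$ be the measure on $\Omega$ which is Lebesgue measure divided by $j!$ on $(\mathbb R^m)^j$ and gives mass one to the empty sample. Summing the exponential series, we get for every integrable $\alpha:\mathbb R^m\to\mathbb C$

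$$\int_\Omega\prod_{i=1}^j\alpha(y_i)\,d\nu=\exp\Big(\int\alpha\Big).\tag{1}$$

In particular, for integrable $\mu\ge0$ the function

$$\pi_\mu(y_1,\dots,y_j):=e^{-\int\mu}\prod_{i=1}^j\mu(y_i)$$

is a probability density. It describes the *Poisson sample with intensity* $\mu$. This is $(W_1,\dots,W_\tau)$, where $\tau$ is Poisson with mean $\int\mu$ and the $W_i$ are iid with density $\mu/\int\mu$, independent of $\tau$.

The first lemma combines two known facts, both of which we prove. They are the binomial case of a density ratio bound (cf. Dümbgen and Wellner [3, Theorem 1]) and the formula for the Hellinger affinity of Poisson processes (cf. Reiss [12, Section 3.2]).

**Lemma 1.1.** *Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^{d+m}$. For a Borel set $S$, let $V\in\Omega$ list the $Y_i$ with $X_i\in S$ in their original order. Put $p:=P\{X\in S\}$ and suppose that $nP\{X\in S,\,Y\in\cdot\}$ has Lebesgue density $\lambda$. Then, for every integrable $\mu\ge0$ and every measurable $\varphi:\Omega\to\mathbb C$ with $|\varphi|\le1$,*

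$$\Big|E\varphi(V)-\int\varphi\,\pi_\mu\,d\nu\Big|\le2p+2\|\sqrt\lambda-\sqrt\mu\|_2 .$$

**Proof.** We may assume $p<1$. On samples of size $j\le n$, the $\nu$-density of $V$ is

$$\beta=j!\binom nj(1-p)^{n-j}\prod_{i=1}^j\frac{\lambda(y_i)}n=\pi_\lambda\exp\Big(\sum_{i=0}^{j-1}\ell(i)-\int_0^{np}\ell\Big),$$

where $\ell(\xi):=\log\frac{1-\xi/n}{1-p}$, so that $\int_0^{np}\ell=-np-n\log(1-p)$. For $j>n$ we have $\beta=0$. The function $\ell$ decreases and vanishes at $np$. Hence the sum is at most $\ell(0)+\int_0^{np}\ell$, which gives $(1-p)\beta\le\pi_\lambda$. Therefore

$$\int|\beta-\pi_\lambda|\,d\nu=2\int(\beta-\pi_\lambda)^+d\nu\le2p.$$

Next put $D:=\|\sqrt\lambda-\sqrt\mu\|_2$. By (1), $\int\sqrt{\pi_\lambda\pi_\mu}\,d\nu=e^{-D^2/2}$, and the Cauchy–Schwarz inequality yields

$$\int|\pi_\lambda-\pi_\mu|\,d\nu\le2\|\sqrt{\pi_\lambda}-\sqrt{\pi_\mu}\|_2=2\big(2-2e^{-D^2/2}\big)^{1/2}\le2D.\qquad\square$$

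We now define the intensities to which this lemma will be applied. Let $q$ be a probability density on $\mathbb R^m$, and let $v:\mathbb R^m\to\mathbb R^k$ satisfy $\int\|v\|^2q<\infty$ and $\int vq=0$. Given $b>0$ and positive numbers $\delta_n\to0$, put

$$J:=b\int vv'q,\qquad w_n:=\delta_nv\,1_{\{\|\delta_nv\|\le1\}},\qquad\Delta_n(y_1,\dots,y_j):=\sum_{i=1}^jw_n(y_i).$$

The *tilted intensities* are

$$\mu_{n,t}:=\delta_n^{-2}\,b\,q\,e^{t'w_n},\qquad t\in\mathbb R^k.$$

Let $P_n^*$ be the law of the Poisson sample with intensity $\mu_{n,0}$, and let $E_n^*$ be the corresponding expectation.

**Lemma 1.2.** *For $z\in\mathbb C^k$ and $t\in\mathbb R^k$,*

$$M_n(z):=E_n^*e^{z'\Delta_n}\longrightarrow e^{z'Jz/2},\tag{2}$$

$$\delta_n\sqrt{\mu_{n,t}}=\sqrt{bq}\,(1+\delta_nt'v/2)+o(\delta_n)\quad\text{in }L_2.\tag{3}$$

**Proof.** There is a constant $C$, depending only on $z$, such that

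$$|e^{z'w_n}-1|\le C\delta_n\|v\|,\qquad|e^{z'w_n}-1-\delta_nz'v|\le C\delta_n^2\|v\|^2.$$

This follows from Taylor's formula where $\|\delta_nv\|\le1$, and from $w_n=0$ elsewhere. By (1) and $\int vq=0$,

$$M_n(z)=\exp\Big(b\int\frac{e^{z'w_n}-1-\delta_nz'v}{\delta_n^2}\,q\Big).$$

The fraction tends pointwise to $(z'v)^2/2$, so dominated convergence gives (2). In the same way, $\delta_n^{-1}(e^{t'w_n/2}-1)\sqrt q\to(t'v/2)\sqrt q$ in $L_2$, which is (3). $\square$

## 2. Estimation of a conditional distribution

We first recall the setting of [5]. We then compare the data with a tilted Poisson sample, and finally deduce the efficiency theorem.

### 2.1. The semiparametric model

Let $\Theta\subset\mathbb R^k$ be open, and let $Q_\vartheta$, $\vartheta\in\Theta$, be distributions on $\mathbb R^m$ with Lebesgue densities $q_\vartheta$. Fix $x\in\mathbb R^d$, $\varepsilon_0\in(0,\infty)^d$ and $C_1,C_2,C_3>0$.

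The model $\mathcal P$ consists of the laws of $(X,Y)$ which have, on the strip $[x-\varepsilon_0,x+\varepsilon_0]\times\mathbb R^m$, a density $f$ with two properties. First, $f(x,\cdot)=g(x)q_\vartheta$ for some $\vartheta\in\Theta$ and some $g(x)\in(0,C_1]$. Second, for $\varepsilon\in[-\varepsilon_0,\varepsilon_0]$ and $y\in\mathbb R^m$,

$$\Big|\sqrt{f(x+\varepsilon,y)}-\sqrt{f(x,y)}\,\big(1+\varepsilon'h(y)\big)\Big|\le C_2\|\varepsilon\|^2r(y)\sqrt{f(x,y)},\tag{4}$$

where $h$ and $r\ge0$ may depend on $f$ and satisfy $\int(\|h\|^4+r^4)f(x,y)\,dy\le C_3$. (The definition of the class in [5] prints the range as $(0,\varepsilon_0]$. We read it as two-sided, as in condition (2) there, since the window extends to both sides of $x$.)

The family is assumed to be Hellinger differentiable at each $\vartheta_0\in\Theta$:

$$\sqrt{q_\vartheta}=\sqrt{q_{\vartheta_0}}\,\big(1+(\vartheta-\vartheta_0)'v_{\vartheta_0}/2\big)+o(\|\vartheta-\vartheta_0\|)\quad\text{in }L_2,\tag{5}$$

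with $\Gamma(\vartheta_0):=\int v_{\vartheta_0}v_{\vartheta_0}'\,dQ_{\vartheta_0}$ finite and positive definite. Taking squared norms in (5) shows that $\int v_{\vartheta_0}\,dQ_{\vartheta_0}=0$.

From now on fix a law $P_{\vartheta_0}\in\mathcal P$ with parameter $\vartheta_0$ and marginal density $g_{\vartheta_0}(x)$ at $x$. For $a_n\in(0,\infty)^d$, the window is

$$S_n:=\prod_{j=1}^d\big[x_j-a_{nj}^{1/d}/2,\ x_j+a_{nj}^{1/d}/2\big].$$

We use the notation of Section 1 with

$$q:=q_{\vartheta_0},\qquad v:=v_{\vartheta_0},\qquad b:=g_{\vartheta_0}(x),\qquad\delta_n:=(n\,vol(S_n))^{-1/2}.$$

Thus $J=b\,\Gamma(\vartheta_0)$, and $P_n^*$ describes the ideal Poisson process, called $N_n^{**}$ in [5], under $(b,\vartheta_0)$.

Given $n$ independent copies of $(X,Y)$, let $V_n\in\Omega$ list the $Y_i$ with $X_i\in S_n$. An *estimator* is a measurable map $T_n:\Omega\to\mathbb R^k$. This includes every estimator based on the truncated empirical process $N_n=\sum_{i\le n}1_{S_n}(X_i)\varepsilon_{Y_i}$, where $\varepsilon_y$ is the Dirac measure at $y$.

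Let $\hat\vartheta_j:(\mathbb R^m)^j\to\Theta$ be preliminary estimators. They are *root-$n$ consistent* at $\vartheta_0$ if $\sqrt j(\hat\vartheta_j-\vartheta_0)$, $j\ge1$, is tight under iid sampling from $Q_{\vartheta_0}$. For $\omega=(y_1,\dots,y_j)$, define the one-step estimator $\hat\kappa$ by

$$\kappa_\vartheta(\omega):=\vartheta+\frac1j\,\Gamma^{-1}(\vartheta)\sum_{i=1}^jv_\vartheta(y_i),\qquad\hat\kappa(\omega):=\kappa_{\hat\vartheta_j(\omega)}(\omega),$$

with an arbitrary fixed value on the empty sample. Condition (6) of [5] reads

$$\sup_{\|\vartheta-\vartheta_0\|\le K\delta_n}\|\kappa_\vartheta-\kappa_{\vartheta_0}\|=o_P(\delta_n)\quad\text{under }P_n^*,\text{ for every }K>0.\tag{6}$$

The conditions on the window are

$$\|a_n\|\to0,\qquad n\,vol(S_n)\to\infty,\qquad n\,vol(S_n)\|a_n\|^{4/d}\to0.\tag{7}$$

They give $vol(S_n)\to0$, $\delta_n\to0$ and $\|a_n\|^{2/d}=o(\delta_n)$.

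**Definition 2.1.1.** *A regular path with direction $t\in\mathbb R^k$ is a family $P_{\vartheta_0+\gamma t}\in\mathcal P$, for real $\gamma$ near $0$, with parameters $\vartheta_0+\gamma t$ and with $g_{\vartheta_0+\gamma t}(x)=b+o(\gamma)$. Estimators $T_n$ are regular with limit $G$ if, for every $t\in\mathbb R^k$,*

$$\delta_n^{-1}\big(T_n(V_n)-\vartheta_0-t\delta_n\big)\to_{\mathcal D}G$$

*under $P_{\vartheta_0+t\delta_n}$ along some regular path with direction $t$.*

Given such a path, $E_{n,t}$ denotes expectation when the $n$ observations have law $P_{\vartheta_0+t\delta_n}$.

### 2.2. The tilted Poisson approach

Because the window is symmetric, the linear term in (4) contributes only a second order bias. This effect underlies the bounds in [5,8]; Bugni et al. [1] discuss it for nearest neighbours. It follows from the triangle inequality.

**Lemma 2.2.1.** *Put $\bar f_n(y):=vol(S_n)^{-1}\int_{S_n}f(\xi,y)\,d\xi$. As $\|a_n\|\to0$, uniformly over $\mathcal P$,*

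$$\Big\|\sqrt{\bar f_n}-\sqrt{f(x,\cdot)}\Big\|_2=O(\|a_n\|^{2/d}).$$

**Proof.** Let $U$ be uniform on $S_n-x$. Then $EU=0$ and $\|U\|^2\le\eta:=d\|a_n\|^{2/d}$. For fixed $y$, the random variable $\sqrt{f(x+U,y)}$ has $L_2$-norm $\bar f_n(y)^{1/2}$. The random variable $1+U'h(y)$ has $L_2$-norm $\big(1+E[(U'h(y))^2]\big)^{1/2}$, which lies between $1$ and $1+\eta\|h(y)\|^2$. By (4) and the triangle inequality,

$$\Big|\sqrt{\bar f_n(y)}-\sqrt{f(x,y)}\Big|\le\eta\,\big(\|h(y)\|^2+C_2r(y)\big)\sqrt{f(x,y)}.$$

As a function of $y$, the right side has $L_2$-norm at most $\eta\,\big(C_3^{1/2}+C_2(C_1C_3)^{1/4}\big)$. $\square$

**Theorem 2.2.2. (Tilted Poisson approximation).** *Assume (5) and (7). Along every regular path with direction $t$, and for all measurable $\varphi_n:\Omega\to\mathbb C$ with $|\varphi_n|\le1$,*

$$E_n^*\big(\varphi_ne^{t'\Delta_n}\big)=e^{t'Jt/2}\,E_{n,t}\varphi_n(V_n)+o(1).\tag{8}$$

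**Proof.** Put $\vartheta_n:=\vartheta_0+t\delta_n$. Under $P_{\vartheta_n}$, the density $\lambda$ of Lemma 1.1 is $\lambda_n=\delta_n^{-2}\bar f_n$. We apply first Lemma 2.2.1 and (7), and then (5) and the regularity of the path, to get

$$\delta_n\sqrt{\lambda_n}=\sqrt{g_{\vartheta_n}(x)\,q_{\vartheta_n}}+o(\delta_n)=\sqrt{bq}\,(1+\delta_nt'v/2)+o(\delta_n)\quad\text{in }L_2.$$

This is the expansion in (3), so $\|\sqrt{\lambda_n}-\sqrt{\mu_{n,t}}\|_2\to0$. It also shows that

$$P_{\vartheta_n}\{X\in S_n\}=vol(S_n)\,(b+o(1))\to0.$$

By the definition of the tilt, $\pi_{\mu_{n,t}}=e^{t'\Delta_n}\pi_{\mu_{n,0}}/M_n(t)$. Lemma 1.1 therefore gives

$$E_{n,t}\varphi_n(V_n)=\frac{E_n^*(\varphi_ne^{t'\Delta_n})}{M_n(t)}+o(1),$$

and (8) follows from (2). $\square$

### 2.3. Application: Asymptotic efficiency

Thanks to (8), the one-step estimator has to be examined only under $P_n^*$.

**Lemma 2.3.1.** *Assume (5)–(7), and let $\hat\vartheta_j$ be root-$n$ consistent at $\vartheta_0$. Then, under $P_n^*$,*

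$$\delta_n^{-1}(\hat\kappa-\vartheta_0)=J^{-1}\Delta_n+o_P(1).$$

**Proof.** Write the Poisson sample as $(W_1,\dots,W_\tau)$. Since $\tau$ has mean and variance $b\delta_n^{-2}$, we have $\delta_n^2\tau\to b$ in probability. Conditioning on $\tau$ shows that $\sqrt\tau(\hat\vartheta_\tau-\vartheta_0)$ is tight, whence $\hat\vartheta_\tau-\vartheta_0=O_P(\delta_n)$. By (6),

$$\delta_n^{-1}(\hat\kappa-\vartheta_0)=\delta_n^{-1}(\kappa_{\vartheta_0}-\vartheta_0)+o_P(1)=\big(\delta_n^2\tau\,\Gamma(\vartheta_0)\big)^{-1}\sum_{i=1}^\tau\delta_nv(W_i)+o_P(1).$$

The matrix tends to $J^{-1}$ in probability, and $\Delta_n$ is tight by (2). The sum equals $\Delta_n$ unless $\|\delta_nv(W_i)\|>1$ for some $i\le\tau$. The expected number of such $i$ is

$$b\,\delta_n^{-2}\int_{\{\|v\|>1/\delta_n\}}q\ \le\ b\int_{\{\|v\|>1/\delta_n\}}\|v\|^2q\ \longrightarrow\ 0.\qquad\square$$

We use two textbook facts in the following form.

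- *Lévy's theorem.* If characteristic functions converge pointwise to a continuous function, then the limit is a characteristic function and the corresponding laws converge weakly.
- *Vitali's theorem, with the identity theorem.* If entire functions $F_n$ are uniformly bounded on each disc and converge on $\mathbb R$ to an entire function $F$, then $F_n\to F$ on $\mathbb C$.

The following result is Theorem 2.3.5 of [5].

**Theorem 2.3.2.** *In the model of Section 2.1, assume (5) and (7).*

*(i) If (6) holds and $\hat\vartheta_j$ is root-$n$ consistent at $\vartheta_0$, then under $P_{\vartheta_0+t\delta_n}$, along every regular path with any direction $t$,*

$$\delta_n^{-1}\big(\hat\kappa(V_n)-\vartheta_0-t\delta_n\big)\to_{\mathcal D}\mathcal N\big(0,\Gamma^{-1}(\vartheta_0)/g_{\vartheta_0}(x)\big).$$

*(ii) If estimators $T_n$ are regular with limit $G$, then*

$$G=H*\mathcal N\big(0,\Gamma^{-1}(\vartheta_0)/g_{\vartheta_0}(x)\big)$$

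*for some probability measure $H$ on $\mathbb R^k$.*

**Proof.** The covariance matrix in both parts is $J^{-1}$. Fix $u\in\mathbb R^k$, and put $s:=J^{-1}u$ and $\sigma^2:=u'J^{-1}u$. For any estimators $T_n$, let $R_n:=\delta_n^{-1}(T_n-\vartheta_0)$. With $\varphi_n=e^{\mathrm iu'R_n}$, formula (8) becomes

$$E_n^*e^{\mathrm iu'R_n+t'\Delta_n}=e^{\mathrm iu't+t'Jt/2}\;E_{n,t}e^{\mathrm iu'(R_n(V_n)-t)}+o(1).\tag{9}$$

In (i) we know the limit of the left side, and in (ii) that of the right side.

(i) Take $T_n=\hat\kappa$. By the Cauchy–Schwarz inequality, the left side of (9) differs from $M_n(t+\mathrm is)$ by at most

$$\Big(M_n(2t)\;E_n^*\big|e^{\mathrm iu'R_n}-e^{\mathrm is'\Delta_n}\big|^2\Big)^{1/2}.$$

This tends to $0$ by (2) and Lemma 2.3.1. Again by (2),

$$M_n(t+\mathrm is)\to e^{\mathrm iu't+t'Jt/2-\sigma^2/2}.$$

Hence $E_{n,t}e^{\mathrm iu'(R_n(V_n)-t)}\to e^{-\sigma^2/2}$, and Lévy's theorem gives (i).

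(ii) Let $\hat G$ be the characteristic function of $G$, and put

$$F_n(\zeta):=E_n^*e^{\mathrm iu'R_n+\zeta s'\Delta_n},\qquad\zeta\in\mathbb C.$$

For $|\zeta|\le K$, the integrand is dominated by $e^{Ks'\Delta_n}+e^{-Ks'\Delta_n}$, whose expectation is bounded in $n$ by (2). So the $F_n$ are entire and uniformly bounded on each disc. For real $\zeta$, regularity and (9) with $t=\zeta s$ give

$$F_n(\zeta)\to e^{(\mathrm i\zeta+\zeta^2/2)\sigma^2}\,\hat G(u).$$

By Vitali's theorem this also holds at $\zeta=-\mathrm i$, where it reads

$$E_n^*e^{\mathrm iu'(R_n-J^{-1}\Delta_n)}\to e^{u'J^{-1}u/2}\,\hat G(u).$$

This is true for every $u$, and the limit is continuous in $u$. By Lévy's theorem it is the characteristic function $\hat H$ of a probability measure $H$. Thus $\hat G(u)=\hat H(u)\,e^{-u'J^{-1}u/2}$, which is (ii). $\square$

**Remark.** Definition 2.1.1 asks for convergence along only one regular path in each direction. Such paths always exist, so (ii) applies in particular to estimators that have the limit $G$ along all regular paths. To see this, let $f$ belong to $P_{\vartheta_0}$ and put, for $\vartheta\ne\vartheta_0$,

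$$c(\varepsilon):=b^{-1}\int\sqrt{f(x+\varepsilon,y)f(x,y)}\,dy,\qquad f_\vartheta(x+\varepsilon,y):=b\,c(\varepsilon)^2q_\vartheta(y).$$

Multiplying (4) by $\sqrt{f(x,y)}/b$ and integrating shows that $f_\vartheta$ satisfies (4), with the constants $\int hq$ and $\int rq$ in place of $h$ and $r$. Jensen's inequality preserves the bound $C_3$. By the Cauchy–Schwarz inequality, $f_\vartheta$ has mass at most one on the strip, and any remaining mass can be placed outside it. This gives laws $P_\vartheta\in\mathcal P$ with $g_\vartheta(x)=b$ for all $\vartheta$.
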